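# Optimal Rates of Rank Recovery for the Hessian Rank Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian Rank Constraint (HRC) of Li et al. (2026) reads the number of latent variables separating two observed groups from the rank of a cross-Hessian. Their finite-sample guarantee estimates this matrix first. With $N$ samples and four bounded derivatives, it distinguishes rank $q$ from rank $q+1$ when the last singular value exceeds $N^{-1/(q+5)}$. We determine how far this requirement can be lowered. If the gap is present at only one point, it cannot be lowered at all. If it is present on a fixed window, as happens automatically for well-conditioned pure indicators, the optimal gap is $\max\{N^{-1/2},N^{-12/(2q+17)}\}$. In particular, Hessian tetrads can be tested at the parametric rate. Under affine derivatives with one informative group, the optimal gap is $\max\{N^{-1/2},N^{-14/(q+16)}\}$. All upper and lower bounds match up to constants and extend to every higher integer smoothness.

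## 1 Introduction

Rank constraints are a main source of information about causally related latent variables. In linear models they concern cross-covariance matrices (Silva et al., 2006; Sullivant et al., 2010; Kummerfeld and Ramsey, 2016). There, a singular value of size $\gamma$ can be detected from about $\gamma^{-2}$ samples.

Nonlinear rank constraints involve derivatives. Prashant et al. (2025) use the Jacobian of a conditional mean, and Li et al. (2026) use the cross-Hessian of the log-density. Li et al. also give a recovery guarantee, based on kernel density estimation (KDE). It requires $\gamma^{-6}$ samples for a tetrad and $\gamma^{-(q+5)}$ samples for a conditioning set of $q$ latent variables. To our knowledge, neither a faster guarantee nor a lower bound was known. Appendix A discusses related work.

In this paper, we ask how much of this cost is unavoidable. The answer depends on where the gap is present. For densities with four bounded derivatives, the smallest detectable gaps are as follows.

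| Gap holds | Model | Optimal gap | Parametric exactly when |
|---|---|---|---|
| at one point | smooth, with or without affine derivatives | $N^{-1/(q+5)}$ | never |
| on a window | smooth | $N^{-1/2}\vee N^{-12/(2q+17)}$ | $q\le3$ |
| on a window | affine derivatives, one informative group | $N^{-1/2}\vee N^{-14/(q+16)}$ | $q\le12$ |

Two facts lie behind the improvement. First, HRC has an exact finite-difference form: a critical value of the log odds ratio vanishes. Second, a determinant that never vanishes on a window has constant sign, which lets us remove one dimension from the statistical problem. For the lower bounds, we construct oscillating densities that have full rank everywhere on the window but whose average satisfies HRC exactly.

## 2 Preliminary

Let $A$ and $B$ be disjoint groups of $r=q+1$ observed variables each, with $q\ge1$, and put $s=2r$. Write $p$ for their joint density and set
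$$
f=\log p,\qquad \mathbf H=\nabla_a\nabla_b^\top f .
$$
Both stages of the algorithm of Li et al. query matrices of this shape. Singular values $\sigma_j$ are listed in decreasing order.

Let $Z\in\mathbb R^d$ be a minimum latent d-separator of $A$ and $B$. We speak of an *affine model* when Assumptions 1–3 of Li et al. hold. These require:

- positive, twice continuously differentiable densities, with differentiation under the integral and finite posterior covariance;
- scores $\nabla_a\log p(a\mid z)$ and $\nabla_b\log p(b\mid z)$ that are affine in $z$, with slopes $\mathbf V_A(a)$ and $\mathbf V_B(b)$;
- slopes of full column rank and a positive definite $\operatorname{Cov}(Z\mid A,B)$, almost surely.

Li et al. show that $\mathbf H$ then has rank $d$ almost surely, because
$$
\mathbf H(a,b)=\mathbf V_A(a)\mathbf G(a,b),\qquad \mathbf G(a,b)=\operatorname{Cov}(Z\mid a,b)\mathbf V_B(b)^\top. \tag{1}
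$$

Fix an integer $\beta\ge4$, the window $W=(-1,1)^s$, and a constant $L$ that is sufficiently large in terms of $q$ and $\beta$.

**Assumption 1 (Smoothness on a Window).** On $W$, we have $p\ge1/L$, $\|p\|_{C^\beta}\le L$ and $\sigma_q(\mathbf H)\ge1/L$.

**Discussion:** For $\beta=4$, the first two conditions are those of the KDE analysis of Li et al. The third says that only the last latent direction is in doubt.

**Assumption 2 (One Informative Group).** The law comes from an affine model. On $W$, the matrix $\mathbf G$ is $L$-Lipschitz in $b$ and satisfies $\sigma_d(\mathbf G)\ge1/L$.

**Discussion:** This makes non-degeneracy quantitative on one side. A weak latent direction may still arise through $\mathbf V_A$, for example from a weak edge.

Let $\mathcal S$ be the class of laws satisfying Assumption 1. Let $\mathcal A\subset\mathcal S$ contain those that come from affine models, and let $\mathcal A_+\subset\mathcal A$ contain those that also satisfy Assumption 2.

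**Definition 1 (Critical Gaps).** Given $N$ independent samples from a law in a class $\mathcal P$, the null hypothesis is $\sigma_{q+1}(\mathbf H)=0$ on $W$. We write $\gamma_{\rm pt}(\mathcal P)$ for the infimum of the $\gamma$ such that some test has both worst-case errors at most $1/3$ against the alternative $\sigma_{q+1}(\mathbf H(0))\ge\gamma$. We define $\gamma_{\rm win}(\mathcal P)$ likewise for the alternative $\inf_W\sigma_{q+1}(\mathbf H)\ge\gamma$.

Throughout, $N$ is large. Constants, and the radii of neighbourhoods of the origin, depend only on $q,\beta,L$. We write $a=(u,t)$ and $b=(v,\tau)$ with $u,v\in\mathbb R^q$.

## 3 Limits of Cross-Hessian Rank Recovery

Theorem 1 treats a gap at one point. Theorem 2, our main result, treats a gap on a window. Theorem 3 shows what the latent structure adds.

### 3.1 Recovery from a Gap at One Point

**Theorem 1 (Optimality of KDE at a Point).**
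$$
\gamma_{\rm pt}(\mathcal S)\asymp\gamma_{\rm pt}(\mathcal A)\asymp N^{-\frac{\beta-2}{2\beta+2q+2}} .
$$

**Proof sketch and discussion.** We let both groups respond to an additional latent variable mainly in a small region. For $\beta=4$, the rate equals the one given by Theorems A1 and A2 of Li et al. at the best bandwidth. Their pointwise guarantee is therefore sharp under their own assumptions. The proof is in Appendix B.1.

### 3.2 Recovery from a Gap on a Window

For $a'=(u',t')$ and $b'=(v',\tau')$, consider the log odds ratio
$$
O_f=f(a,b)-f(a,b')-f(a',b)+f(a',b').
$$

**Lemma 1 (Finite-Difference Form of HRC).** Suppose $f$ is bounded in $C^4$ near the origin and $|\det f_{uv}(0)|\ge c$. For each $z=(a,b,t',\tau')$ near zero, the function $(u',v')\mapsto O_f$ has a unique critical point near zero. Its critical value satisfies
$$
\Delta_f(z)=(t-t')(\tau-\tau')\,\kappa(y),\qquad \kappa=\frac{\det\mathbf H}{\det f_{uv}}, \tag{2}
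$$
for some point $y$ near zero.

The proof is in Appendix B.2. The first variation of a critical value involves no derivatives of the perturbation. This makes $\Delta_f$ easier to estimate than $\mathbf H$.

**Theorem 2 (Optimal Rate for Testing HRC).**
$$
\gamma_{\rm win}(\mathcal S)\asymp N^{-1/2}\vee N^{-\frac{4\beta-4}{4\beta+2q+1}} .
$$
In particular, the parametric rate is attainable if and only if $q\le2\beta-5$.

**Proof sketch and discussion.** We expand an average of $\Delta_f$ around a pilot estimate. The quadratic term contains squared first derivatives in $2q+2$ variables. Because $\kappa$ has constant sign, we can alter the averaging weight to cancel this term without losing the signal. The remaining quadratic terms behave like functionals in $2q+1$ variables.

For the lower bound, we use the fact that every solution of $f_t=f_{u_1}^2/2$ satisfies HRC. We perturb one solution by a random function of $2q+1$ variables and subtract the mean of the second-order correction. This leaves a determinant of one sign. Appendix B.5 gives the full proof.

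### 3.3 Recovery under Affine Derivatives

**Theorem 3 (Optimal Rate with One Informative Group).**
$$
\gamma_{\rm win}(\mathcal A_+)\asymp N^{-1/2}\vee N^{-\frac{4\beta-2}{4\beta+q}} .
$$
In particular, the parametric rate is attainable if and only if $q\le4\beta-4$.

**Proof sketch and discussion.** Equation (1) reduces the problem to the Jacobian of a localized conditional mean. In the least favourable alternatives, the image of this mean is a thin layer around a wrinkled hypersurface. Since $\mathcal A_+\subset\mathcal A$, the lower bound applies to every method that relies on the assumptions of Li et al. Those assumptions therefore cannot remove the dependence of the exponent on $q$. See Appendix B.6 for the proof.

## 4 Application to Latent Structure Learning

In the pure measurement setting, a gap at one point spreads to the whole window.

**Proposition 1 (Uniformity of the Gap).** Let $p\in\mathcal A$ have $d=q+1$, with $Z$ supported on all of $\mathbb R^d$. Suppose each observed variable is a pure indicator with conditional density $h_k(x)\exp(T_k(x)l-\psi_k(l))$ given the value $l$ of its latent parent. Suppose that $|T_k'|$ and the eigenvalues of $\operatorname{Cov}(Z\mid A,B)$ lie in $[1/L,L]$ on $W$. Then
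$$
\inf_W\sigma_{q+1}(\mathbf H)\ge c\sup_W\sigma_{q+1}(\mathbf H).
$$

The exponential form is the affine derivative condition for a single indicator. Thus the obstruction in Theorem 1 does not arise for these models.

**Corollary 1 (Sample Size for HRC-Based Search).** Let $\beta=4$. Suppose a search procedure has $M$ possible rank queries, each with $q\le q_0$. Suppose each queried law lies in $\mathcal S$ and either satisfies the null or has gap at least $\gamma$ on its window. Then, for $\alpha\le1/2$,
$$
N\ge C\,\gamma^{-\max\{2,\,(2q_0+17)/12\}}\log(M/\alpha)
$$
samples suffice to answer all queries correctly with probability at least $1-\alpha$.

For the clustering stage of Li et al., and for their PC stage with at most three conditioning latents, the dependence on $\gamma$ is thus the same as in linear Gaussian models. Both proofs are in Appendix B.7.

## 5 Conclusion

We found the smallest gap from which the rank of a cross-Hessian can be recovered. Estimating the matrix is optimal for a gap at one point and polynomially suboptimal for a gap on a window. On a window, the rate is parametric up to an exact threshold in the number of latent variables, and affine derivatives with an informative group raise that threshold.

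## A Related Works

### A.1 Rank and latent variable tests

The closest work is Li et al. (2026), who introduced the constraint, the factorization (1) and the KDE guarantee. The Jacobian criterion to which we reduce Theorem 3 is due to Prashant et al. (2025). Ying et al. (2025) test a different nonlinear tetrad constraint using bridge functions. Other rank tests concern a fixed matrix (Robin and Smith, 2000; Chen and Fang, 2019) or a matrix that varies with a covariate or with time (Fortuna, 2008; Steck, 2026). Neykov et al. (2021) obtain minimax rates for conditional independence given observed variables. The view of a mixed log-derivative as an infinitesimal log odds ratio goes back to Holland and Wang (1987).

### A.2 Estimation of functionals

Expansion around a pilot, with separate estimation of higher-order terms, comes from Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008); see also Mukherjee et al. (2015). Lemma 2 adapts this method to our setting. The usual exponent for a functional of second derivatives is $4(\beta-2)/(4\beta+s)$, which is never parametric for $\beta=4$. Theorem 2 gains one derivative and one dimension over it.

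### A.3 Oscillatory constructions

Our lower bounds use the random-sign method of Ingster (1987) and the colouring argument of Janson (2004). Producing a slowly varying defect from the square of a fast oscillation is the basic step of convex integration (Nash, 1954; Lewicka and Pakzad, 2017). The proof of Lemma 1 uses classical generating functions and characteristics.

## B Proof

We use three facts throughout.

- In $\mathcal S$, we have $\sigma_{q+1}(\mathbf H)\asymp|\det\mathbf H|$.
- By Cauchy–Binet, a matrix with $\sigma_q\ge c$ has a $q\times q$ minor bounded away from zero.
- If a mixture of $N$-sample alternatives has $\chi^2$-divergence at most $1/4$ from a null law, their total variation distance is at most $1/4$. No test then has both errors at most $1/3$.

### B.1 Proof of Theorem 1

A kernel of order $\beta$ with bandwidth $h\asymp N^{-1/(2\beta+s)}$ estimates the derivatives of $p$ at zero, up to order two, with bias and standard deviation $O(h^{\beta-2})$. Weyl's inequality gives the upper bound, as in Li et al.

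For the lower bound, take maps $S,T$ into $\mathbb R^d$ and define, on $W\times\mathbb R^d$,
$$
p(a,b,z)\propto\exp\Big((S(a)+T(b))\cdot z-\tfrac12\big(|z|^2+|S(a)|^2+|T(b)|^2\big)\Big).
$$
Then $A$ and $B$ are independent given $Z$. The scores are affine with slopes $DS^\top$ and $DT^\top$, the posterior covariance is $I$, and $p(a,b)\propto\exp(S(a)\cdot T(b))$.

We use the DAG in which every latent variable is a parent of every observed variable, with complete DAGs inside $Z$, $A$ and $B$. Its minimum latent separator is $Z$.

For the null, take $d=q$, $S=u$ and $T=v$. For the alternative, append the coordinates $\theta(a)$ and $\theta(b)$, where
$$
\theta(a)=h^{\beta/2}\,(t/h)\exp(-|a|^2/h^2).
$$
Since $\partial_t\theta\ne0$ almost everywhere, both laws are affine models. The perturbation $\theta(a)\theta(b)$ is bounded in $C^\beta$ and is $o(1)$ in $C^2$, so both laws lie in $\mathcal A$. The alternative has $\mathbf H(0)=\operatorname{diag}(I_q,h^{\beta-2})$, and the one-sample $\chi^2$-divergence is $O(h^{2\beta+s})$. Take $h=cN^{-1/(2\beta+s)}$ with $c$ small. ∎

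### B.2 Proof of Lemma 1

At $z=0$, the origin is a critical point of $O_f$ with Hessian
$$
\begin{pmatrix}0&f_{uv}(0)\\ f_{uv}(0)^\top&0\end{pmatrix}.
$$
The implicit function theorem gives existence and uniqueness on uniform neighbourhoods.

If $\tau=\tau'$, the equation $\nabla_{u'}O_f=0$ reads $\nabla_uf(a',v',\tau)=\nabla_uf(a',v,\tau)$. Local injectivity in $v$ gives $b'=b$, and hence $\Delta_f=0$.

Differentiating the critical value gives
$$
\nabla_b\Delta_f=\nabla_bf(a,b)-\nabla_bf(a',b).
$$
For fixed $b$, the map $a\mapsto(\nabla_vf(a,b),t)$ is a local diffeomorphism. The Schur complement formula gives
$$
d f_\tau=\mu\cdot d(\nabla_vf)+\kappa\,dt,\qquad \mu=f_{uv}^{-1}f_{u\tau}.
$$
Integrate this identity from $a'$ to $a$ along a path that is straight in the coordinates $(\nabla_vf,t)$. We obtain
$$
\partial_\tau\Delta_f=\bar\mu\cdot\nabla_v\Delta_f+(t-t')\bar\kappa,
$$
where the bars denote path averages. These averages are bounded and continuous in $z$.

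Now fix $a,t',\tau'$ and follow a solution of $dv/d\tau=-\bar\mu$ from $\tau$ to $\tau'$. After shrinking the neighbourhood, the solution stays in the domain. Along it, $\Delta_f$ has derivative $(t-t')\bar\kappa$ and vanishes at $\tau'$. Thus $\Delta_f$ equals $(t-t')(\tau-\tau')$ times an average of $\kappa$. The intermediate value theorem gives (2). ∎

### B.3 Estimation of Multilinear Forms

Fix a dimension $n$ and $\ell\in\{1,2\}$. Put
$$
h=(\log N/N)^{1/(2\beta+n)},\qquad \gamma_N=N^{-1/2}\vee N^{-\frac{4\beta-2\ell}{4\beta+n-1}} .
$$
Then $N^{-1}\le h^{2\beta+n}$ and $h^{4\beta-2\ell}=o(\gamma_N)$. Let $K\in C_c^\infty(\mathbb R^n)$ have integral one and vanishing moments of orders $1,\dots,\beta-1$. We write $K_h$ both for its rescaling and for convolution with that rescaling. Split the sample into five equal parts.

**Tame functions.** A function is *tame of order $j$* if its derivatives satisfy
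$$
\|\partial^\alpha(\cdot)\|_\infty\le C_\alpha\max\{1,h^{j-|\alpha|}\}\quad\text{for all }\alpha.
$$
By the chain rule, this property is preserved by products, by applying fixed smooth functions, and by composition with maps tame of order $\max\{j,1\}$. For $j\ge1$, it is also preserved by uniformly non-degenerate inverse and implicit functions, and differentiation lowers $j$ by one.

**The pilot.** Let $\tilde p$ be the KDE with kernel $K_h$ computed from the first part. Bernstein's inequality and a union bound over a fine grid give $|\tilde p-p|\le Ch^\beta$ on $[-7/8,7/8]^n$ with probability $1-o(1)$, uniformly over the class.

On this event, $\hat p=K_h\tilde p$ is tame of order $\beta$ on $[-3/4,3/4]^n$, and
$$
|\partial^\alpha(p-\hat p)|\le Ch^{\beta-|\alpha|}\qquad(|\alpha|\le\beta).
$$
The same holds for KDEs with bounded weights. We condition on the first part and assume this event. The tests may behave arbitrarily outside it.

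**Residuals.** A *residual* is a function $\delta$ supported in $[-3/4,3/4]^n$ with two properties. First, $\|\partial^\alpha\delta\|_\infty\le Ch^{\beta-|\alpha|}$ for $|\alpha|\le\beta$. Second, each remaining part of the sample yields a signed measure $\tilde\delta$ such that, for bounded $\varphi$,
$$
\mathbb E\!\int\varphi\,d\tilde\delta=\int\varphi\delta,\qquad \operatorname{Var}\!\int\varphi\,d\tilde\delta\le CN^{-1}\|\varphi\|_2^2. \tag{3}
$$
For example, $p/\hat p-1$ is a residual after multiplication by a smooth cutoff that equals one on $[-1/2,1/2]^n$. Here $\tilde\delta$ is obtained by replacing $p$ with the empirical measure. We suppress such cutoffs.

**Forms.** A map $P$ into $\mathbb R^n$ is *regular* if additional coordinates complete it to a diffeomorphism $\Psi=(P,w)$ of bounded domains, with $\Psi$ and $\Psi^{-1}$ tame of order one. Its push-forward is
$$
P_*\psi(y)=\int\psi(\Psi^{-1}(y,w))\,|\det D\Psi^{-1}(y,w)|\,dw .
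$$
Two regular maps are *split* if each has a completion in which one additional coordinate is a coordinate of the other map.

A *form* of degree $k$ and order $e=\sum_i|\alpha_i|$ is
$$
\Lambda(\delta_1,\dots,\delta_k)=\int c(z)\prod_{i=1}^k(\partial^{\alpha_i}\delta_i)(P_i(z))\,dz,\qquad|\alpha_i|\le3.
$$
The $\delta_i$ are residuals, the $P_i$ are regular, and $c$ is compactly supported and tame of order zero. Both $c$ and the $P_i$ are computed from the pilot. The form is *admissible* if $e\le\ell(k-1)$ and, in the case $(k,e)=(2,\ell)$, its two maps are split.

**Lemma 2 (Estimation of Admissible Forms).** Every admissible form has an estimator with root mean squared error $O(\gamma_N)$.

*Proof.* Any one slot can receive a signed measure when the others are smooth. For the first slot, for instance,
$$
\Lambda=\int\delta_1\cdot(-\partial)^{\alpha_1}(P_1)_*\Big[c\prod_{i\ge2}(\partial^{\alpha_i}\delta_i)\circ P_i\Big]. \tag{4}
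$$
We use independent parts of the sample for different slots.

**Step 1: Degrees $k=1$ and $k\ge5$.** If $k=1$, then $e=0$, and (3) gives error $O(N^{-1/2})$. If $k\ge5$, then $|\Lambda|\le Ch^{5\beta-4\ell}\le Ch^{4\beta-2\ell}$, so we estimate $\Lambda$ by zero.

**Step 2: Degree $k=2$.** Let $D=n-1$ if the maps are split, and $D=n$ otherwise. Put $h_*=N^{-2/(4\beta+D)}\le h$ and $K_*=K_{h_*}$. Use the estimator
$$
\Lambda(\tilde\delta_1,K_*\tilde\delta_2)+\Lambda(K_*\tilde\delta_1,\tilde\delta_2)-\Lambda(K_*\tilde\delta_1,K_*\tilde\delta_2).
$$
Its bias is $-\Lambda(\delta_1-K_*\delta_1,\delta_2-K_*\delta_2)=O(h_*^{2\beta-e})$.

By (4), the first term equals $\iint J\,d\tilde\delta_1d\tilde\delta_2$ for a kernel satisfying
$$
|J(y,y')|\le Ch_*^{-e-n}\operatorname{vol}\{w:|P_2(\Psi_1^{-1}(y,w))-y'|\le Ch_*\}.
$$
Hence $\|J\|_1\le Ch_*^{-e}$. For split maps, the condition in braces confines one coordinate of $w$ to an interval of length $Ch_*$. In both cases, therefore, $\|J\|_\infty\le Ch_*^{-e-D}$, and so $\|J\|_2^2\le Ch_*^{-2e-D}$.

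Equation (4) also shows that $\int J(y,y')\delta_2(y')\,dy'$ and $\int J(y,y')\delta_1(y)\,dy$ are bounded. Centre the two measures and apply (3) to each. The variance is at most
$$
CN^{-1}+CN^{-2}h_*^{-2e-D}=CN^{-1}+Ch_*^{4\beta-2e}.
$$
The second term is symmetric to the first. The third contains one more convolution, which is bounded on $L^2$.

The error is therefore $O(N^{-1/2}+N^{-(4\beta-2e)/(4\beta+D)})$. This is $O(\gamma_N)$ both when $e=\ell$, $D=n-1$ and when $e\le\ell-1$, $D\le n$.

**Step 3: Degrees $k=3,4$.** Put $h_j=2^{-j}h$, $\Pi_0=K_h$ and $\Pi_j=K_{h_j}-K_{h_{j-1}}$. Taylor's theorem and (3) give, for all $\alpha$,
$$
\|\partial^\alpha\Pi_j\delta\|_\infty\le C_\alpha h_j^{\beta-|\alpha|},\qquad \sup_y\mathbb E(\partial^\alpha\Pi_j\tilde\delta(y))^2\le C_\alpha h_j^{-2|\alpha|}h^{2\beta}2^{jn}. \tag{5}
$$
In particular, $\delta=\sum_j\Pi_j\delta$ in $C^3$.

Expand every slot in this way. Group the terms by the first slot carrying the largest index, and sum over that index. After relabelling the slots, we obtain $k$ sums of terms
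$$
\Lambda(R\delta_1,\Pi_{j_2}\delta_2,\dots,\Pi_{j_k}\delta_k).
$$
Here $R$ is $\sum_{j\ge j_*}\Pi_j$ or $\sum_{j>j_*}\Pi_j$, with $j_*=\max_{i\ge2}j_i$. It is the identity, or the identity minus one convolution, so it is bounded on $L^2$.

Put $x=2^{-j_*}$ and $y=2^{-(j_2+\dots+j_k)}$, so that $y\le x\le1$. By (5), the term has absolute value at most
$$
Ch^{k\beta-e}x^{-e}(xy)^\beta. \tag{6}
$$

Substituting independent measures $\tilde\delta_i$ gives an unbiased estimator of the term. To bound its variance, replace the measures by their means one at a time, starting with slot 1. Each difference is controlled by (3) and (5), with each derivative costing at most $C/(hx)$.

- For slot 1, use (4) and the boundedness of $R$.
- For a later slot $i$, use $\|\partial^{\alpha_i}\Pi_{j_i}\|_{L^2\to L^2}\le C(hx)^{-|\alpha_i|}$. Slot 1 is now deterministic, and its squared amplitude $(hx)^{2\beta}$ is at most $h^{2\beta}2^{j_in}$.

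Every difference has variance at most $CN^{-1}(hx)^{-2e}h^{2(k-1)\beta}y^{-n}$. The standard deviation of the estimator is thus at most
$$
Ch^{k\beta-e}x^{-e}(h/y)^{n/2}. \tag{7}
$$
Estimate the term if $(h/y)^{n/2}<(xy)^\beta$, and omit it otherwise. Only finitely many terms are estimated.

Let $\theta=n/(4\beta+n)$, choose $0<\mu<\theta\min\{\beta,2\beta-e\}$, and put $\lambda=2\mu/n<1$. A weighted geometric mean of (6) and (7) bounds the error of each term by
$$
Ch^{k\beta-e+\mu}\,x^{\beta(1-\lambda)-e}\,y^{\beta(1-\lambda)-\mu}.
$$
The exponent of $y$ is positive, and so is the sum of the exponents of $x$ and $y$. Since $y\le x\le1$, the product of these two powers is at most $y^c$. This is summable over $j_2,\dots,j_k$, so the total error is $O(h^{k\beta-e+\mu})$.

Finally,
$$
k\beta-e+\theta\min\{\beta,2\beta-e\}\ \ge\ 4\beta-2\ell-\beta(1-\theta)\ >\ (4\beta-2\ell)\frac{2\beta+n}{4\beta+n-1}.
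$$
For the first inequality, take $e=\ell(k-1)$ and check $\theta=0$ and $\theta=1$, using $\beta\ge2\ell$. The second follows from $(4\beta-2\ell)(2\beta-1)>4\beta^2$. Taking $\mu$ close to its upper limit makes the error $o(\gamma_N)$. ∎

### B.4 Random Perturbations

In the lower bounds, $h$ denotes a perturbation scale unrelated to the pilot. Choose $\vartheta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\vartheta(\cdot-j)^2=1$. On $\mathbb R^D$, define
$$
\phi(x)=\frac1{\sqrt2}\int_{-\infty}^{x_1}\big(\vartheta(y)-\vartheta(y-2)\big)\,dy\ \prod_{i=2}^D\vartheta(x_i).
$$
This function has compact support and satisfies $\sum_{j\in\mathbb Z^D}(\partial_1\phi)^2(\cdot-j)=1$. With independent uniform signs $\omega_j$, put
$$
\eta(x)=h^\beta\sum_j\omega_j\phi(x/h-j).
$$
At every point,
$$
\mathbb E\eta=0,\qquad\mathbb E(\partial_1\eta)^2=h^{2\beta-2},\qquad|\partial^\alpha\eta|\le C_\alpha h^{\beta-|\alpha|}. \tag{8}
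$$

**Lemma 3 (Indistinguishability).** Let $p_\omega=p_0(1+\epsilon_\omega)$ be densities with $\mathbb E_\omega\epsilon_\omega=0$ and $|\epsilon_\omega|\le Ch^\beta$. Suppose the sample space is partitioned into cells of $p_0$-mass at most $Ch^D$. Suppose $\epsilon_\omega$ depends on at most $C$ signs in each cell, and each sign affects at most $C$ cells. If $h=cN^{-2/(4\beta+D)}$ with $c$ small, then
$$
\chi^2(\mathbb E_\omega p_\omega^{\otimes N},p_0^{\otimes N})\le1/4.
$$

*Proof.* For independent $\omega,\omega'$, let $X_i$ be the integral of $p_0\epsilon_\omega\epsilon_{\omega'}$ over cell $i$. These variables are centred, and $\sum_i\|X_i\|_\infty^2\le Ch^{4\beta+D}$.

Colour the cells with boundedly many colours so that cells of one colour share no sign. Hölder's inequality across colours and Hoeffding's lemma within each colour give
$$
1+\chi^2=\mathbb E\Big(1+\sum_iX_i\Big)^N\le\mathbb E\exp\Big(N\sum_iX_i\Big)\le\exp(CN^2h^{4\beta+D}).\qquad∎
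$$

### B.5 Proof of Theorem 2

#### Lower bound

The bound $cN^{-1/2}$ is proved for the smaller class $\mathcal A_+$ in Appendix B.6. For the other term, take $D=2q+1$ and $h$ as in Lemma 3.

On $W$, let $p_0$ have mass $1/2$ and be proportional to
$$
\exp(u\cdot v+tv_1^2/2).
$$
Its cross-Hessian has upper left block $I_q$ and last column zero, so it satisfies the null. Define
$$
\xi=\exp(\tau/2)\,\eta(u_1+tv_1,u_2,\dots,u_q,b),\qquad
\epsilon=\xi+\frac t2\Big(\xi_{u_1}^2-h^{2\beta-2}\exp\tau\Big).
$$
On a disjoint translate of $W$, use the translates of $p_0$ and of $-\epsilon$. Then $p_\omega=p_0(1+\epsilon)$ is a probability density.

By (8), $\epsilon$ is centred, is $O(h^\beta)$, and is bounded in $C^\beta$. For cells, take the preimages of grid cubes of side $h$ under the argument of $\eta$, together with their translates. Lemma 3 applies. It remains to compute the gap.

Let $f=\log p_\omega$ and $X=\partial_t-v_1\partial_{u_1}$. Since $X\xi=X\xi_{u_1}=0$,
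$$
X\epsilon=\tfrac12\big(\xi_{u_1}^2-h^{2\beta-2}\exp\tau\big),\qquad \epsilon_{u_1}=\xi_{u_1}(1+t\xi_{u_1u_1}).
$$
Consequently,
$$
R:=f_t-\tfrac12f_{u_1}^2=\frac{X\epsilon}{1+\epsilon}-\frac{\epsilon_{u_1}^2}{2(1+\epsilon)^2}=-\tfrac12h^{2\beta-2}\exp\tau+O(h^{3\beta-4}).
$$
By (8), the gradient of the remainder is $O(h^{3\beta-5})$. This is $o(h^{2\beta-2})$ because $\beta\ge4$.

Subtracting $f_{u_1}$ times the first row of $\mathbf H$ from its last row gives $\nabla_bR^\top$. The first $q$ rows are $(I_q,0)+O(h^{\beta-2})$. Therefore
$$
\det\mathbf H=-\tfrac12h^{2\beta-2}\exp(\tau)\,(1+o(1)),
$$
uniformly over $W$ and over the signs. Every $p_\omega$ thus lies in $\mathcal S$ and has gap at least $ch^{2\beta-2}$, which is the required order.

#### Upper bound

Use Appendix B.3 with $n=s$ and $\ell=2$. Put $\hat f=\log\hat p$ and $\varepsilon=f-\hat f$.

We have $\varepsilon=\log(1+\delta)$ for the residual $\delta=p/\hat p-1$. Replacing the logarithm by its Taylor polynomial of degree four causes an error $O(h^{5\beta-3})$ in $C^3$. The additional terms have higher degree and the same order, so admissibility is preserved. We may therefore apply Lemma 2 to forms in $\varepsilon$.

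**Step 1: Expand the critical value.** Relabel the coordinates so that $\hat f_{uv}(0)$ gives the largest $q\times q$ minor of the pilot cross-Hessian. Lemma 1 applies to both $f$ and $\hat f$.

Let $a',b'$ now denote the critical points for $\hat f$, and define
$$
P_0=(a,b),\quad P_1=(a,b'),\quad P_2=(a',b),\quad P_3=(a',b').
$$
These maps of $z$ vanish at zero and are tame of order three.

Complete each map by the two variables among $t,t',\tau,\tau'$ that it does not contain. When $(t,\tau)=(t',\tau')$, the critical point is $(u',v')=(u,v)$. Each completion is therefore a diffeomorphism on a fixed neighbourhood of zero. Thus the four maps are regular, and any two distinct ones are split.

At the pilot critical point, let $g$ and $M$ be the gradient and Hessian of $O_f$ in $(u',v')$. Then
$$
g=\nabla O_\varepsilon=O(h^{\beta-1}),\qquad M=\hat M+\nabla^2O_\varepsilon,
$$
where $\hat M$ is known and has a bounded inverse.

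The true critical point is displaced by $-M^{-1}g+O(|g|^2)$. Evaluating $O_f$ at the displacement $-M^{-1}g$ therefore gives the critical value up to $O(|g|^4)$. Taylor's theorem yields
$$
\Delta_f=\Delta_{\hat f}+O_\varepsilon-\tfrac12g^\top M^{-1}g-\tfrac16\nabla^3O_f\big[(M^{-1}g)^{\otimes3}\big]+O(h^{4\beta-4}).
$$
Expand $M^{-1}$ in a Neumann series and truncate. We obtain
$$
\Delta_f=\Delta_{\hat f}+\varepsilon(P_0)-\varepsilon(P_1)-\varepsilon(P_2)+\varepsilon(P_3)+\mathcal N+O(h^{4\beta-4}). \tag{9}
$$
Here $\mathcal N$ is a finite sum of monomials in derivatives of $\varepsilon$ at the $P_i$, with known tame coefficients. Its quadratic part is $-\frac12g^\top\hat M^{-1}g$.

The basic monomials have $(k,e)=(2,2)$, $(3,3)$ or $(4,6)$, and each Neumann factor adds $(1,2)$. Thus all of them satisfy $e\le2(k-1)$.

**Step 2: Cancel the inadmissible terms.** Put $J=2\beta+s$. Choose small fixed radii $\rho_1<\dots<\rho_{J+1}$ such that every $P_i$ maps $\{|z|_\infty\le2\rho_j\}$ into $\{|y|_\infty\le\rho_{j+1}/4\}$. Let $\chi_j\ge0$ be smooth, equal to one for $|z|_\infty\le\rho_j$, and zero for $|z|_\infty\ge2\rho_j$. Set
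$$
w_j=(t-t')(\tau-\tau')\chi_j,\qquad I_j=\int w_j\Delta_f\,dz.
$$

Fix $j\le J$ and insert (9) into $I_j$. The only inadmissible forms are products of two first derivatives evaluated at the same $P_i$. After pushing forward and integrating by parts, their sum is
$$
\sum_{i,l}\int c_{il}\,\partial_i\varepsilon\,\partial_l\varepsilon\,dy=\int\varepsilon\,\mathcal Q\varepsilon\,dy,\qquad\mathcal Q\varepsilon=-\sum_{i,l}\partial_i(c_{il}\partial_l\varepsilon).
$$
The $c_{il}$ are known, tame of order two, and supported in $\{|y|_\infty\le\rho_{j+1}/4\}$. In particular, $|\mathcal Q\varepsilon|\le Ch^{\beta-2}$.

Let $\nu(t',\tau')$ be a smooth probability density supported in $[\rho_{j+1}/2,\rho_{j+1}]^2$. Define
$$
I_j^*=\int\big(w_j-\nu\cdot(\mathcal Q\varepsilon)(P_0)\big)\Delta_f\,dz.
$$
Insert (9) again. The added weight contributes four kinds of terms.

- Its product with $\varepsilon(P_0)$ cancels $\int\varepsilon\mathcal Q\varepsilon$ exactly.
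- Its product with $\Delta_{\hat f}$ is a form of degree one and order zero, after two integrations by parts. The coefficient is tame because $\Delta_{\hat f}$ is tame of order three.
- Its products with $\varepsilon(P_i)$, $i\ge1$, are split quadratic forms of order at most two.
- Its product with a monomial of $\mathcal N$ raises the degree by one and the order by at most two.

Hence $I_j^*$ is a known constant plus admissible forms, up to $O(h^{4\beta-4})$. By Lemma 2, it has an estimator $\hat I_j^*$ with error $O(\gamma_N)$.

**Step 3: Retain the signal.** Under the null, Lemma 1 gives $I_j^*=0$ for every $j$.

Suppose instead that the gap is at least $\gamma\ge\gamma_N$ on $W$. By continuity, $\kappa$ has constant sign near zero, and $|\kappa|\ge c\gamma$. Lemma 1 gives
$$
c\gamma\le|I_j|=\int|w_j\Delta_f|\le C.
$$
On the support of the added weight, $|w_{j+1}|\ge c$. Therefore
$$
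|I_j^*-I_j|\le Ch^{\beta-2}|I_{j+1}|.
$$

Some $j\le J$ satisfies $|I_{j+1}|\le h^{-1}|I_j|$. Otherwise $|I_{J+1}|\ge ch^{-J}N^{-1/2}$, which tends to infinity. For this $j$,
$$
|I_j^*|\ge(1-Ch^{\beta-3})|I_j|\ge c'\gamma.
$$
Reject the null if $\max_j|\hat I_j^*|>C_1\gamma_N$. By Chebyshev's inequality, both errors are at most $1/3$ once $C_1$, and then $\gamma/\gamma_N$, are sufficiently large. ∎

This upper bound also holds for $q=0$, where $u,v$ are absent and $\mathcal N=0$.

### B.6 Proof of Theorem 3

#### Lower bound

**Step 1: Construct affine models.** For $d\in\{q,q+1\}$, let $m$ map $(-1,1)^r$ into $[-2,2]^d\times\{0\}^{r-d}$. Suppose $m$ is bounded in $C^\beta$, $Dm$ has rank $d$, and $\sigma_q(Dm)\ge c$. For a small fixed $\lambda>0$, consider
$$
p_m(a,b)=2^{-s}\big(1+\lambda\,m(a)\cdot b\big)\quad\text{on }W.
$$

Fix a simplex in $\mathbb R^d$ with vertices $x_0,\dots,x_d$ whose interior contains $[-2,2]^d$. Let $\pi_k(a)$ be the barycentric coordinates of $m(a)$, and put $g_k(b)=1+\lambda x_k\cdot(b_1,\dots,b_d)$. For $1\le k\le d$, set
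$$
S_k=\log(\pi_k/\pi_0),\qquad T_k=\log(g_k/g_0).
$$
If $\nu$ is counting measure on the origin and the $d$ unit vectors, then
$$
p_m\propto\sum_k\pi_kg_k=\pi_0g_0\int\exp\big((S+T)\cdot z\big)\,\nu(dz).
$$

Replace $\nu$ by its convolution with $\mathcal N(0,\varsigma I)$, where $0<\varsigma\le1$, and normalize the integrand to a joint density of $(A,B,Z)$. This density is positive on $W\times\mathbb R^d$. It makes $A$ and $B$ independent given $Z$, with affine scores whose slopes are $DS^\top$ and $DT^\top$.

The map $S$ is a fixed diffeomorphism composed with $m$. The map $T$ is a projective transformation of $(b_1,\dots,b_d)$ followed by coordinatewise logarithms, so $\sigma_d(DT)\ge c$. The posterior covariance is $\varsigma I$ plus the covariance of a categorical law whose probabilities are bounded below.

With the DAG of Appendix B.1, the model therefore lies in $\mathcal A_+$, and its cross-Hessian has singular values comparable to those of $Dm$. The convolution multiplies $p_m$ by $\exp(\varsigma|S+T|^2/2)$, up to normalization. With $\varsigma=N^{-2}$, the $N$-sample law changes by $o(1)$ in total variation. It thus suffices to compare the densities $p_m$.

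**Step 2: Choose the maps.** The null is $m_0=(u,0)$. The alternative $m=(u,cN^{-1/2}t)$ has one-sample $\chi^2$-divergence $O(c^2/N)$. This gives the parametric lower bound.

For the other term, take $D=q$, take $h$ as in Lemma 3, and let $\eta=\eta(u)$. Write $\eta_1=\partial_1\eta$ and $\eta_{11}=\partial_1^2\eta$, and define
$$
m=\Big(u_1-th\eta_1,\ u_2,\dots,u_q,\ \eta-th(\eta_1^2-h^{2\beta-2})\Big).
$$
By (8), we have $\mathbb Em=m_0$, $|m-m_0|\le Ch^\beta$ and $\|m\|_{C^\beta}\le C$. Since $p_m$ is affine in $m$, Lemma 3 applies with cells determined by $u$. Direct calculation gives
$$
\det Dm=h^{2\beta-1}-th\eta_{11}\big(h^{2\beta-1}+h\eta_1^2\big)=h^{2\beta-1}\big(1+O(h^{\beta-1})\big).
$$
Also $Dm=Dm_0+o(1)$. Every alternative therefore has gap at least $ch^{2\beta-1}$ on $W$, as required.

#### Upper bound

**Step 1: Reduce to a Jacobian.** Equation (1) and Assumption 2 imply
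$$
|x^\top(\mathbf H(a,b)-\mathbf H(a,0))|\le L^2|b|\,|x^\top\mathbf H(a,0)|\qquad(x\in\mathbb R^r).
$$
Let $m(a)=\mathbb E[B\mid A=a,\ |B|_\infty\le\rho]$ and $w=\mathbf H(a,0)^\top x$. Taking covariances under this conditional law,
$$
Dm(a)x=\operatorname{Cov}\big(B,x\cdot\nabla_af(a,B)\big)=\operatorname{Cov}(B)w+O(\rho^3|w|).
$$
The conditional density is comparable to a uniform density, so $\operatorname{Cov}(B)\asymp\rho^2I$. Fix $\rho$ small. Then $|Dm(a)x|\asymp|\mathbf H(a,0)^\top x|$, so the two matrices have comparable singular values.

Use Appendix B.3 with $n=r$ and $\ell=1$. Write $m_k=p_k/p_0$, where $p_0$ and $p_k$ are the integrals of $p$ and $b_kp$ over $|b|_\infty\le\rho$. Their pilots give $\hat m_k=\hat p_k/\hat p_0$, and
$$
m_k-\hat m_k=\frac{\delta_k}{1-\delta_0},\qquad\delta_0=1-\frac{p_0}{\hat p_0},\qquad\delta_k=\frac{p_k-\hat m_kp_0}{\hat p_0}.
$$
The functions $\delta_0,\dots,\delta_r$ are residuals. Expanding the geometric series, as we expanded the logarithm above, lets us apply Lemma 2 to forms in $m-\hat m$.

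**Step 2: Compare slices.** Relabel coordinates and components using the largest $q\times q$ minor of $D\hat m(0)$. Write $m=(F,m_r)$, so that $|\det D_uF(0)|\ge c$, and translate so that $\hat F(0)=0$. Near the origin,
$$
m_r=g(F,t),\qquad\partial_tg=\frac{\det Dm}{\det D_uF},
$$
with $g$ bounded in $C^4$.

Let $\Phi(x,t)$ be the local inverse of $a\mapsto(\hat F(a),t)$. It is tame of order four. Put
$$
(\xi,\zeta)=(m-\hat m)\circ\Phi,\qquad \hat y=\hat m_r\circ\Phi,\qquad y=\hat y+\zeta=g(x+\xi,t).
$$

Choose smooth probability densities $\chi(x)$ and $\nu(t')$ supported within a small fixed distance $\rho'$ of zero. Choose a nonzero smooth odd function $\psi$, nonnegative for $t>0$ and supported in $2\rho'\le|t|\le3\rho'$. Define
$$
I=\int\chi(x)\psi(t)\nu(t')\big[g(x+\xi(x,t),t)-g(x+\xi(x,t),t')\big]\,dx\,dt\,dt'.
$$
Under the null, $I=0$. Under the alternative, $\partial_tg$ has constant sign and $|I|\ge c\gamma$.

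**Step 3: Expand.** Let primes denote evaluation at $(x,t')$, and put $\mathcal D=(I_q+D_x\xi)^{-\top}\nabla_x$. By the chain rule and Taylor's theorem, the bracket in $I$ equals
$$
y-y'-\sum_{1\le|\alpha|\le3}\frac1{\alpha!}(\mathcal D^\alpha y)'(\xi-\xi')^\alpha+O(h^{4\beta}).
$$
Expand the inverse in $\mathcal D$ and truncate with error $O(h^{4\beta})$.

A monomial of $\mathcal D^\alpha y$ with $j$ factors involving $\xi$ carries $|\alpha|+j$ derivatives. At least one falls on $y$, and at most three fall on any factor. After multiplication by $(\xi-\xi')^\alpha$ and substitution of $y=\hat y+\zeta$, every monomial therefore satisfies $e\le k-1$.

The monomials in the sum with $(k,e)=(2,1)$ add up to
$$
\big(\nabla_x\zeta-(D_x\xi)^\top\nabla_x\hat y\big)'\cdot(\xi-\xi').
$$
The part containing the last factor $\xi'$ does not depend on $t$, so it vanishes on integration against $\psi$. The other part involves the maps $\Phi(x,t)$ and $\Phi(x,t')$. They are split, because their last coordinates are $t$ and $t'$.

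Thus $I$ is a known constant plus admissible forms, up to $o(\gamma_N)$. Estimating it by Lemma 2 and thresholding at $C\gamma_N$ completes the proof. ∎

### B.7 Proofs of Proposition 1 and Corollary 1

For pure indicators of the stated form, integrating out the latent parents gives
$$
p(a\mid z)=\prod_kh_k(a_k)\,\exp F(T(a),z).
$$
Here $F(\cdot,z)$ is the logarithm of the Laplace transform of a positive measure. It is smooth and convex on the open box $T((-1,1)^r)$.

The affine score condition gives $\nabla_\theta F(\theta,z)=\mu(\theta)+\Gamma(\theta)z$. Hence $\nabla_\theta^2F$ is affine in $z$ and positive semidefinite on all of $\mathbb R^d$. It must be independent of $z$, so $\Gamma$ is constant.

It follows that $\det\mathbf V_A=\det\Gamma\prod_kT_k'(a_k)$, and likewise for $B$. By (1), $|\det\mathbf H|$ varies over $W$ by at most a constant factor. This proves Proposition 1.

For Corollary 1, run the test of Theorem 2 on $C\log(M/\alpha)$ independent blocks and take the majority answer. Hoeffding's inequality and a union bound over the queries give the claim. ∎

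## C Limitations

The results concern two groups of size $q+1$ whose first $q$ singular values are bounded below. The tests use $\beta$ and $L$, their constants may be large, and we have not evaluated them experimentally.

For the intermediate class $\mathcal A$, the window rate is $N^{-1/2}$ when $q\le2\beta-5$. For larger $q$, we show only that it lies between the rates of Theorems 2 and 3. The nonparametric lower bounds are not claimed for pure measurement models, where faster rates may be possible.
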